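\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}

\begin{document}

\title{Multiterminal Source Coding for Many Decoders with an Entropy-Based Distortion Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Courtade and Wesel showed that, under logarithmic loss, separate encoders of correlated sources can trade one bit of rate for one bit of joint distortion. Their encoders are tuned to one decoder. We ask what it costs to keep this trade when the same messages must serve several decoders, as when the encoders do not know which messages will arrive. For finite memoryless sources in any acyclic network of noiseless links, all decoders can meet their cut-set bounds at once if each link of capacity $c$ is given rate $c(1+\ln(h/c))$, where $h$ is the entropy upstream of the link (rate $h$ suffices if $h\le c$). No smaller function of $c$ and $h$ works for all networks. For one-hop networks we also find the exact worst-case rate of an encoder heard by $K$ decoders, which is $c(2-c/h)$ for $K=2$. Finally, in Wyner--Ziv coding with several decoders, erasure distortion can require an unbounded factor more rate than logarithmic loss, and we determine the worst case up to one bit at integer parameters.
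\end{abstract}

\section{Introduction}
\subsection{Background}
In the Joint Distortion (JD) network of Courtade and Wesel \cite{CW}, two encoders describe correlated sources to a decoder that outputs a probability distribution for each source pair. The distortion is logarithmic loss. They proved that allowing distortion $D$ lowers each Slepian--Wolf constraint \cite{SW} by exactly $D$, and that timesharing between lossless codes is optimal.

The two problems nevertheless differ. A Slepian--Wolf encoder bins at random and need not know who else is transmitting. The timesharing schedule of \cite{CW} depends on the joint distribution and on the other encoder's rate. It is therefore natural to ask whether the trade survives when different decoders hear different messages. Several related problems have been studied:
\begin{itemize}
\item Lossless recovery. The cut-set conditions are sufficient in noiseless networks, both for one decoder \cite{Han} and for many decoders at once \cite{Ho}.
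\item Logarithmic loss with one decoder. Courtade and Weissman \cite{CWe} solved the two-encoder and CEO problems and related them to list decoding.
\item Lossy recovery when side information or messages may be absent. Exact results are known in special cases \cite{HB,CB,AW}.
\item One source and unequal receivers. Priority encoding transmission \cite{PET} protects different parts of a message to different degrees, and it can be combined with network coding \cite{CWJ}. Receivers that accept any messages are considered in \cite{Cas}.
\end{itemize}
Priority encoding is performed by a node that sees the whole message. With distributed, correlated sources there is no such node. To our knowledge, the worst-case cost of serving several decoders in this setting has not been studied.

\subsection{Our Contribution}
We consider finite memoryless sources in acyclic networks of noiseless links. A lone decoder can always meet its cut-set bound, and we use this as the benchmark. We prove the following.
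\begin{itemize}
\item All decoders meet the benchmark together if a link of capacity $c$ and upstream entropy $h>c$ gets rate $c(1+\ln(h/c))$. This function is optimal in the worst case, already for one-hop networks.
\item In one-hop networks, we give the exact worst-case rate of an encoder heard by $K$ decoders. The case $K=2$ covers the JD network with a link that may fail.
\item With no extra rate, the worst-case fraction of the benchmark that all decoders can share is $\Theta(1/\log N)$, where $N$ counts sources and finite-capacity links.
\item Courtade and Wesel asked whether the agreement they observed between logarithmic loss and erasure distortion extends to general networks. It fails with two decoders, and the gap grows without bound with more.
\end{itemize}

Our code runs a random network code at rate $c/\tau$ at position $\tau\in(0,1]$ of the block. This schedule is in the spirit of \cite{PET} and of harmonic broadcasting \cite{JT}. The new point is that each decoder recovers the sources on its side of a parametric minimum cut, and that the entropies of these sources integrate exactly to its cut-set bound. The converses combine the area theorem for EXIT functions \cite{AKB} with sources whose dependence is governed by a hidden state.

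Section \ref{sec:results} states the problem and the results, Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:conc} lists what remains open.

\section{Problem Statement and Results}\label{sec:results}
Logarithms are natural unless a base is shown. A \emph{network} is a finite directed acyclic graph with node set $V$ and link capacities $c_e\in(0,\infty]$. Node $v$ observes $X_v^n$. The tuples $X_{V,i}=(X_{v,i})_{v\in V}$, $1\le i\le n$, are i.i.d.\ on a finite alphabet. Nodes with nonconstant $X_v$ are \emph{sources}. For $W\subseteq V$ we write $X_W=(X_v)_{v\in W}$, and $c(\partial W)$ is the total capacity of the links entering $W$. The \emph{upstream entropy} $H_e$ is the joint entropy of the sources having a directed path, possibly empty, to the tail of $e$.

The \emph{observation} $O_v$ of node $v$ consists of $X_v^n$ and its incoming messages. In a code with rates $(R_e)$, the message on link $e=(u,v)$ is a function of $O_u$ with at most $\exp(nR_e)$ values. Some nodes, possibly all, are \emph{decoders}. Decoder $t$ computes from $O_t$ distributions $\hat Z_{t,1},\dots,\hat Z_{t,n}$ on the joint source alphabet. As in \cite{CW}, its distortion is
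\begin{align*}
d(X_V^n,\hat Z_t^n)=\frac1n\sum_{i=1}^n\ln\frac{1}{\hat Z_{t,i}(X_{V,i})}.
\end{align*}
A decoder that knows nothing has expected distortion $H(X_V)$. We measure performance by the reduction from this value.

\begin{definition}
The \emph{gains} $(g_t)$ are \emph{achievable} at rates $(R_e)$ if, for every $\delta>0$, some code with rates $(R_e+\delta)$ gives every decoder $t$ expected distortion at most $H(X_V)-g_t+\delta$.

They are \emph{achievable by lossless timesharing} if, for every $\delta>0$, there are a code with these rates and fixed sets $T_{t,i}\subseteq V$ such that each decoder $t$ recovers $(X_{T_{t,i},i})_{i\le n}$ with error probability at most $\delta$, and $\frac1n\sum_iH(X_{T_{t,i}})\ge g_t-\delta$.
\end{definition}

The second notion implies the first (see Lemma \ref{lem:post}). The \emph{cut-set bound} of decoder $t$ is
\begin{align}
G_t=\min_{W\ni t}\,\bigl[H(X_W)+c(\partial W)\bigr].\label{eq:G}
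\end{align}
It is always computed from the original capacities.

\begin{definition}
In a \emph{one-hop network}, encoder $j\in J$ observes $X_j^n$ and sends one message $M_j$ over a link of capacity $c_j$. A decoder is a set $S\subseteq J$, and it hears $M_S$. Formally, the link ends at a relay, which has infinite-capacity links to the decoders $S\ni j$. With $c_A=\sum_{j\in A}c_j$, (\ref{eq:G}) becomes
\begin{align*}
G_S=\min_{T\subseteq S}\,\bigl[H(X_T)+c_{S\setminus T}\bigr].
\end{align*}
\end{definition}

Our first theorem fixes the benchmark. It is a routine extension of \cite[Thm.~1]{CW}, which is the one-hop case with two encoders.

\begin{theorem}\label{thm:one}
Gains achievable at rates $(c_e)$ satisfy $g_t\le G_t$. If $t$ is the only decoder, then $G_t$ is achievable at these rates by lossless timesharing.
\end{theorem}

Define
\begin{align*}
\Phi(c,h)=\int_0^1\min\Bigl\{h,\frac c\tau\Bigr\}\,d\tau=
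\begin{cases}c\bigl(1+\ln\frac hc\bigr),&c<h,\\ h,&c\ge h.\end{cases}
\end{align*}
Our main result is the following.

\begin{theorem}\label{thm:main}
(a) In every network and for every $\gamma\in[0,1]$, the gains $(\gamma G_t)$ are simultaneously achievable by lossless timesharing at rates $\gamma\Phi(c_e,H_e)$.

(b) Let $P$ be a finite distribution of entropy $h$, let $0<c<h$, and let $\eta>0$. There is a one-hop network in which every source has marginal $P$ and every encoder has capacity $c$, with the following property. If $\gamma\in[0,1]$ and the gains $(\gamma G_S)$ are achievable with every encoder at rate $R$, then $R\ge\gamma\Phi(c,h)-\eta$.
\end{theorem}

In particular, if $H_e\le\Lambda c_e$ on every link, with $\Lambda>1$, then at the original capacities every decoder can have the fraction $1/(1+\ln\Lambda)$ of its cut-set bound. No larger fraction holds for all such networks.

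With few decoders the cost is lower. For $0<c<h$ and $K\ge2$, put
\begin{align*}
\Phi_K(c,h)=c\Bigl(K-(K-1)(c/h)^{1/(K-1)}\Bigr),
\end{align*}
and put $\Phi_K(c,h)=h$ for $c\ge h$. Note that $\Phi_K\to\Phi$ as $K\to\infty$.

\begin{theorem}\label{thm:K}
(a) In a one-hop network, suppose that encoder $j$ is heard by at most $K_j\ge2$ decoders. Then the gains $(G_S)$ are simultaneously achievable by lossless timesharing at rates $\Phi_{K_j}(c_j,H(X_j))$.

(b) Let $P$ be a finite distribution of entropy $h$, let $0<c<h$, and let $K\ge2$. There is a one-hop network with $K$ decoders, containing an encoder with marginal $P$ and capacity $c$, in which the gains $(G_S)$ require that encoder to have rate at least $\Phi_K(c,h)$. This holds whatever the other rates are.
\end{theorem}

\begin{example}
Suppose that either link of the JD network may fail, and let $R_x<H(X)$ and $R_y<H(Y)$. Each encoder is heard in two situations, so the rates
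\begin{align*}
R_x\Bigl(2-\frac{R_x}{H(X)}\Bigr),\qquad R_y\Bigl(2-\frac{R_y}{H(Y)}\Bigr)
\end{align*}
give, in every situation, the distortion of the best code of rates $(R_x,R_y)$ designed for that situation alone.
\end{example}

The ratio $H_e/c_e$ can be arbitrarily large, but the fraction can also be bounded in terms of size. Let $\gamma(N)$ be the largest $\gamma$ such that $(\gamma G_t)$ is achievable at rates $(c_e)$ in every network in which the numbers of sources and of finite-capacity links add up to at most $N$.

\begin{theorem}\label{thm:N}
For $N\ge512$,
\begin{align*}
\frac{1}{8(1+3\ln 2N)}\le\gamma(N)\le\frac{48}{\log_2N-1}.
\end{align*}
The upper bound holds already for one-hop networks with equal capacities and uniform binary marginals.
\end{theorem}

Finally, consider the Wyner--Ziv network with several decoders. One encoder describes $X^n$ to all of them, and decoder $k$ also knows $Y_k^n$, where $H(X|Y_k)>0$. Here logarithmic loss is measured on $X$ alone. Under \emph{erasure distortion}, a decoder outputs either a symbol or an erasure at each time. The probability that any output symbol is wrong must vanish, and the distortion is the expected fraction of erasures. The correspondence in \cite{CW} matches logarithmic loss $D_k$ with erasure distortion $D_k/H(X|Y_k)$.

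\begin{theorem}\label{thm:er}
(a) If logarithmic losses $(D_k)$ are achievable in this network at rate $c$, then erasure distortions $(D_k/H(X|Y_k))$ are achievable at rate $\Phi(c,H(X))$.

(b) For all integers $1\le a<L$, there is such a network with $L$ decoders and $H(X)=L\ln2$, and there are losses $(D_k)$ achievable at rate $c=a\ln2$, for which the matching erasure distortions require rate at least
\begin{align*}
c\Bigl(1+\sum_{k=a+1}^L\frac1k\Bigr)\ \ge\ \Phi(c,H(X))-\ln2 .
\end{align*}
Each of these erasure distortions is achievable on its own at rate $c$.
\end{theorem}

For $L=2$ and $a=1$, logarithmic loss needs one bit and erasure distortion needs $3/2$ bits.

\section{Proofs}\label{sec:proofs}
In the converse proofs we omit the slack $\delta$ of Definition 1. It adds terms that vanish with $\delta$, uniformly in $n$.

\subsection{Properties of $d(\cdot)$}
\begin{lemma}[{\cite[Lemma 1]{CW}}]\label{lem:post}
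Given the encoding functions, the least expected distortion of decoder $t$ is $\frac1n\sum_iH(X_{V,i}|O_t)$. Its best gain is therefore $\frac1n\sum_iI(X_{V,i};O_t)$.
\end{lemma}

Together with Fano's inequality for each $i$, this shows that gains achievable by lossless timesharing are achievable.

Next let $X^n$ be i.i.d.\ and let $M$ be a function of $X^n$. For $\epsilon\in[0,1]$, let $B_i$ be a random subset of $\{1,\dots,n\}\setminus\{i\}$, independent of $X^n$, that contains each element independently with probability $1-\epsilon$. The \emph{profile} of $M$ is
\begin{align*}
\varphi(\epsilon)=\frac1n\sum_{i=1}^nI(X_i;M\,|\,B_i,X_{B_i}).
\end{align*}
The following lemma is a form of the area theorem \cite{AKB}.

\begin{lemma}\label{lem:area}
The profile is nonnegative and nonincreasing, and $\int_0^1\varphi(\epsilon)\,d\epsilon=H(M)/n$.
\end{lemma}
\begin{IEEEproof}
For a fixed set $B\not\ni i$, we have $I(X_i;M|X_B)=I(X_i;M,X_B)$, which increases with $B$. This gives monotonicity. Now give the indices independent uniform labels $\xi_i\in[0,1]$, and expand $H(M)=I(X^n;M)$ by the chain rule in order of decreasing label. Given $\xi_i=\epsilon$, the set of indices preceding $i$ is distributed as $B_i$. Averaging over the labels proves the identity.
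\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:one}}
For $W\ni t$, the observation $O_t$ is a function of $X_W^n$ and the messages entering $W$. Since the source is memoryless,
\begin{align*}
\sum_iI(X_{V,i};O_t)\le I(X_V^n;O_t)\le n\bigl[H(X_W)+c(\partial W)\bigr].
\end{align*}
Lemma \ref{lem:post} gives $g_t\le G_t$.

For achievability, let $\rho(T)$ be the minimum of $H(X_V)$ and of all $c(\partial W)$ with $t\in W$ and $W\cap T=\emptyset$. Both $\rho(T)$ and $H(X_T)$ are nondecreasing and submodular in $T$, and they vanish at $\emptyset$. Write $r_T=\sum_{v\in T}r_v$. Edmonds' polymatroid intersection theorem \cite{Ed} gives a vector $r\ge0$ with $r_T\le\min\{H(X_T),\rho(T)\}$ for all $T$ and
\begin{align*}
r_V=\min_T\,\bigl[H(X_T)+\rho(V\setminus T)\bigr]\ge G_t .
\end{align*}
Since $r_{V\setminus W}\le c(\partial W)$ for all $W\ni t$, the max-flow min-cut theorem lets every node $v$ route rate $r_v$ to $t$ simultaneously.

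The vector $r$ is a convex combination of vertices of the entropy polymatroid. Such a vertex has coordinates $H(X_{v_k}|X_{v_1},\dots,X_{v_{k-1}})$ along a sequence $v_1,\dots,v_p$, and zeros elsewhere \cite{Ed}. It is a Slepian--Wolf corner point for $T=\{v_1,\dots,v_p\}$, and its coordinates sum to $H(X_T)$. Timesharing these codes uses rates $r$ and gives gain $r_V$.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}}
We first find what a decoder can recover from a random network code when it cannot recover everything. The argument adapts the random coding proofs of \cite{ACLY,Ho}.

\begin{lemma}\label{lem:partial}
Fix $a_e\in(0,\infty]$ and put $\Psi(W)=H(X_W)+a(\partial W)$. For each decoder $t$, let $W_t$ be minimal under inclusion among the minimizers of $\Psi$ over $W\ni t$. For every $\delta>0$ and all large $n$, there is a code with rates $\min\{a_e,H_e\}+\delta$ in which each $t$ recovers $X_{W_t}^n$ with error probability at most $\delta$.
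\end{lemma}
\begin{IEEEproof}
A link $e=(u,v)$ with $a_e=\infty$ carries $O_u$. Every other link applies to $O_u$ an independent, uniformly random function with values in the integers modulo $q_e=\lceil\exp(na_e)\rceil$.

Fix $t$ and write $W=W_t$. Since $\Psi(W)\le\Psi(V)<\infty$, all links entering $W$ are finite. A \emph{candidate} is a jointly typical sequence $\tilde x_W^n$ together with arbitrary values $\tilde m_e$ for the links entering $W$. Running the nodes of $W$ on a candidate produces observations $\tilde O_u$, $u\in W$. The decoder outputs $\tilde x_W^n$ from any candidate with $\tilde O_t=O_t$.

Fix a typical source sequence $x_V^n$, and let $m_e$ denote the true messages. The true values form a candidate. An error therefore requires a candidate for which the set
\begin{align*}
A=\{u\in W:\tilde O_u=O_u\}
\end{align*}
satisfies $t\in A\subsetneq W$. For such a candidate:
\begin{enumerate}
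\item $\tilde x_A^n=x_A^n$, and $\tilde m_e=m_e$ on the links from $V\setminus W$ to $A$;
\item each link from $W\setminus A$ to $A$ carries the same message in both runs, although the observations at its tail differ.
\end{enumerate}
The second event is impossible if one of those links is infinite, so assume that they are finite.

Fix $A$, and index candidates by $\tilde x_W^n$ and the offsets $\tilde m_e-m_e$ modulo $q_e$. Write $a(A_1\to A_2)$ for the sum of $a_e$ over the links from $A_1$ to $A_2$. The number of indices satisfying 1) is at most
\begin{align*}
\exp\bigl(n[H(X_W|X_A)+a(V\setminus W\to W\setminus A)+\kappa]\bigr)
\end{align*}
for large $n$, where $\kappa>0$ can be made as small as we like by the choice of typical sets.

For a fixed index, expose the random functions node by node in topological order. When $u\in W$ is reached, $O_u$ and $\tilde O_u$ are already determined. If they differ, the two messages on each finite outgoing link $e$ agree with probability $1/q_e$, independently. So 2) has probability at most $\exp(-n\,a(W\setminus A\to A))$. Moreover,
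\begin{multline*}
H(X_W|X_A)+a(V\setminus W\to W\setminus A)\\
-a(W\setminus A\to A)=\Psi(W)-\Psi(A),
\end{multline*}
which is negative by the minimality of $W$. Take $\kappa$ small and sum over $A$ and $t$. The total error probability tends to zero, so a good deterministic code exists.

In that code the message on $e$ is a function of the upstream sources. When these are typical, it lies in a fixed list of at most $\exp(n(H_e+\delta))$ values. If $H_e<a_e$, send its position in the list instead, using an arbitrary position for values outside the list. This changes nothing when the sources are typical.
\end{IEEEproof}

\begin{claim}
Part (a) of Theorem \ref{thm:main} holds.
\end{claim}
\begin{IEEEproof}
It suffices to treat $\gamma=1$, since a code can be run on a fraction $\gamma$ of the block. Divide the block into $L$ equal segments and put $\tau_k=k/L$. On segment $k$, apply Lemma \ref{lem:partial} with $a_e=c_e/\tau_k$. Up to $\delta$, the average rate on $e$ is
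\begin{align*}
\frac1L\sum_{k=1}^L\min\Bigl\{H_e,\frac{c_e}{\tau_k}\Bigr\}\le\Phi(c_e,H_e),
\end{align*}
because the integrand defining $\Phi$ is nonincreasing.

Fix a decoder $t$ and define
\begin{align*}
F(\tau)=\min_{W\ni t}\,\bigl[\tau H(X_W)+c(\partial W)\bigr].
\end{align*}
On segment $k$, the decoder recovers $X_{W^k}$ for a set $W^k$ attaining $F(\tau_k)$. Using $W^k$ as a trial set at $\tau_{k+1}$ gives
\begin{align*}
F(\tau_{k+1})\le F(\tau_k)+\frac1LH(X_{W^k}).
\end{align*}
Summing over $k<L$, and using $W=V$ to bound $F(1/L)$, we get
\begin{align*}
\frac1L\sum_{k=1}^LH(X_{W^k})\ge F(1)-F(1/L)\ge G_t-\frac{H(X_V)}{L}.
\end{align*}
This holds for every decoder with the same code. Let $L\to\infty$.
\end{IEEEproof}

For the converse we use the following sources. Let $U$ be a finite random state, which no node observes. For each value $u$, let $\pi_u$ map $J$ to a finite set of labels. Let the variables $Z_\ell$, one for each label, be i.i.d.\ with law $P$ and independent of $U$. Put
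\begin{align}
X_j=Z_{\pi_U(j)}.\label{eq:hidden}
\end{align}
The state and the $Z_\ell$ are drawn afresh at each time. Each $X_j$ has law $P$ and is independent of $U$. Give every encoder capacity $c$, let $h$ be the entropy of $P$, and let $\varphi_j$ be the profile of $M_j$.

\begin{lemma}\label{lem:hidden}
Let $S\subseteq J$, and let $\mathcal U$ be a set of states of total probability $\epsilon$. Suppose that $\pi_u$ is injective on $S$ for $u\in\mathcal U$, and takes at most $r$ values on $S$ for $u\notin\mathcal U$. Then
\begin{align}
G_S&\ge|S|\min\{c,\epsilon h\},\label{eq:Glow}\\
g_S&\le H(U)+rh+\epsilon\sum_{j\in S}\varphi_j(\epsilon)\label{eq:gup}
\end{align}
for every code.
\end{lemma}
\begin{IEEEproof}
For $T\subseteq S$ we have $H(X_T)\ge H(X_T|U)\ge\epsilon h|T|$, which gives (\ref{eq:Glow}).

Fix a time $i$. Let $B=\{l\ne i:U_l\notin\mathcal U\}$, and let $\Gamma$ consist of $(U_l)_{l\ne i}$ and $(X_{S,l})_{l\in B}$. Then $\Gamma$ is independent of $(U_i,X_{S,i})$, and
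\begin{align*}
I(X_{J,i};M_S)&=I(X_{S,i};M_S)\\
&\le I(U_i,X_{S,i};M_S|\Gamma)\\
&\le H(U)+I(X_{S,i};M_S|\Gamma,U_i).
\end{align*}
Given $U_i=u\notin\mathcal U$, the last term is at most $rh$.

Given $\Gamma$ and $U_i=u\in\mathcal U$, the symbols $X_{j,l}$ with $j\in S$ and $l\notin B$ are i.i.d.\ with law $P$. The pairs $(X_{j,i},M_j)$, $j\in S$, are thus conditionally independent. The conditional law of the $j$th pair depends only on $(B,X_{j,B})$. Hence
\begin{align*}
I(X_{S,i};M_S|\Gamma,U_i=u)=\sum_{j\in S}I(X_{j,i};M_j|B,X_{j,B}).
\end{align*}
The set $B$ is distributed as $B_i$ and is independent of each individual sequence $X_j^n$. Averaging over $U_i$ and $i$ and applying Lemma \ref{lem:post} gives (\ref{eq:gup}).
\end{IEEEproof}

\begin{claim}
Part (b) of Theorem \ref{thm:main} holds.
\end{claim}
\begin{IEEEproof}
In (\ref{eq:hidden}), take $J=\{1,\dots,b\}^K$, let $U$ be uniform on $\{1,\dots,K\}$, and put $\pi_u(j)=(j_u,\dots,j_K)$. The decoders are the axis-parallel lines in $J$. On a line in direction $k$, the map $\pi_u$ is injective if $u\le k$ and constant if $u>k$. Lemma \ref{lem:hidden} applies with $\epsilon=k/K$ and $r=1$.

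Let $\bar\varphi$ be the average of the profiles over $J$. The lines in direction $k$ partition $J$. Averaging $g_S\ge\gamma G_S$ over them and dividing by $b\epsilon$ gives
\begin{align*}
\bar\varphi(k/K)\ge\gamma\min\Bigl\{h,\frac{cK}{k}\Bigr\}-\frac{K(h+\ln K)}{b}.
\end{align*}
By Lemma \ref{lem:area},
\begin{align*}
R&\ge\int_0^1\bar\varphi(\epsilon)\,d\epsilon\ge\frac1K\sum_{k=1}^K\bar\varphi(k/K)\\
&\ge\gamma\Phi(c,h)-\frac hK-\frac{K(h+\ln K)}{b}.
\end{align*}
Choose $K$ large, and then $b$ large.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:K}}
The code is built from the nested minimizers of a parametric submodular function, known as its principal partition \cite{Fuj}.

\begin{claim}
Part (a) of Theorem \ref{thm:K} holds.
\end{claim}
\begin{IEEEproof}
Write $h_j=H(X_j)$. Replacing $c_j$ by $\min\{c_j,h_j\}$ changes no $G_S$, and constant sources can be dropped. So assume $0<c_j\le h_j$.

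Fix $S$, and put $f_\tau(T)=\tau H(X_T)+c_{S\setminus T}$ for $T\subseteq S$. If $\sigma\le\tau$, $T$ minimizes $f_\sigma$, and $T'$ minimizes $f_\tau$, then submodularity and monotonicity of entropy give
\begin{align*}
f_\sigma(T\cup T')-f_\sigma(T)\le f_\tau(T')-f_\tau(T\cap T')\le0 .
\end{align*}
Thus $f_\tau$ has a largest minimizer $T_S(\tau)$, which shrinks as $\tau$ grows. At $\tau=c_j/h_j$, adding $j$ to a set cannot increase $f_\tau$. Hence, for $j\in S$,
\begin{align*}
\theta_{S,j}=\max\{\tau\le1:j\in T_S(\tau)\}\in[c_j/h_j,1].
\end{align*}
The maximum is attained because each $T$ is a minimizer on a closed set of $\tau$.

Group the encoders in $S$ by their threshold $\theta_{S,j}$. Let $A$ be a subset of the group with threshold $\theta$, and let $T=T_S(\theta)=\{j:\theta_{S,j}\ge\theta\}$. From $f_\theta(T)\le f_\theta(T\setminus A)$ we get
\begin{align*}
H(X_A|X_{T\setminus A})\le c_A/\theta .
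\end{align*}
These are the Slepian--Wolf conditions for recovering the group from bins of rates $c_j/\theta$, once the groups with larger thresholds are known.

At position $\tau\in(0,1]$ of the block, let encoder $j$ bin at random at a rate slightly above
\begin{align*}
a_j(\tau)=\max\{c_j/\theta_{S,j}:S\ni j,\ \theta_{S,j}\ge\tau\},
\end{align*}
with $\max\emptyset=0$. Here $S$ ranges over the decoders, and the thresholds cut the block into finitely many segments, which are binned separately. Decoding the groups in order, each decoder $S$ recovers $X_{T_S(\tau)}$. The piecewise linear function $\min_Tf_\tau(T)$ vanishes at $0$ and has slope $H(X_{T_S(\tau)})$ almost everywhere. The gain is therefore $\int_0^1H(X_{T_S(\tau)})\,d\tau=G_S$.

List the thresholds of encoder $j$ as $\theta_1\le\dots\le\theta_K$, where $K=K_j$, with repetitions if necessary. By the arithmetic--geometric mean inequality, its rate is
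\begin{align*}
\int_0^1a_j(\tau)\,d\tau&=c_j\Bigl(K-\sum_{k=2}^K\frac{\theta_{k-1}}{\theta_k}\Bigr)\\
&\le c_j\Bigl(K-(K-1)(\theta_1/\theta_K)^{1/(K-1)}\Bigr).
\end{align*}
Since $\theta_1/\theta_K\ge c_j/h_j$, this is at most $\Phi_K(c_j,h_j)$.
\end{IEEEproof}

\begin{claim}
Part (b) of Theorem \ref{thm:K} holds.
\end{claim}
\begin{IEEEproof}
We use degraded side information, as in \cite{HB}. Put $\epsilon_0=0$ and $\epsilon_k=(c/h)^{(K-k)/(K-1)}$ for $1\le k\le K$. Let $X\sim P$, and let $\xi$ be uniform on $[0,1]$ and independent of $X$. Let $Y_k=X$ if $\xi>\epsilon_k$, and let $Y_k$ be an erasure otherwise. Decoder $k$ hears the $X$-encoder, of capacity $c$, and a $Y_k$-encoder of infinite capacity. Since $\epsilon_kh\ge c$, its cut-set bound is $H(Y_k)+c$.

Let $M$ be the message of the $X$-encoder, of rate $R$, and let $\varphi$ be its profile. The pair $(M,(Y_{k,l})_{l\ne i})$ depends on the source at time $i$ only through $X_i$. Conditioning on whether $Y_{k,i}$ is erased gives
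\begin{align*}
g_k\le\frac1n\sum_iI(X_{V,i};M,Y_k^n)=H(Y_k)+\epsilon_k\varphi(\epsilon_k).
\end{align*}
Meeting the cut-set bounds thus forces $\varphi(\epsilon_k)\ge c/\epsilon_k$. By Lemma \ref{lem:area},
\begin{align*}
R\ge\sum_{k=1}^K(\epsilon_k-\epsilon_{k-1})\frac{c}{\epsilon_k}=\Phi_K(c,h).
\end{align*}
\end{IEEEproof}

Note that $Y_K$ is constant. For $K=2$, this example is therefore the JD network with a $Y$-link that may fail.

\subsection{Proof of Theorem \ref{thm:N}}
The proof reuses Theorem \ref{thm:main}(a) and Lemma \ref{lem:hidden}. It is given in the appendix.

\subsection{Proof of Theorem \ref{thm:er}}
(a) If $M$ has rate $c$, then $nD_k\ge H(X^n|M,Y_k^n)\ge nH(X|Y_k)-nc$. Divide the block into $L$ segments, and bin segment $l$ at a rate slightly above $\min\{H(X),cL/l\}$. The average rate is at most $\Phi(c,H(X))$, up to the slack. Decoder $k$ recovers every segment with $l/L\le c/H(X|Y_k)$ and erases the others. Its erasure fraction is at most $D_k/H(X|Y_k)+1/L$. Let $L\to\infty$.

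(b) Let $X=(X^{(1)},\dots,X^{(L)})$ consist of independent uniform bits, and let $Y_k=(X^{(k+1)},\dots,X^{(L)})$. Then $H(X|Y_k)=k\ln2$. Sending the first $a$ bits of every symbol achieves $D_k=\max\{k-a,0\}\ln2$ for all $k$. Under the matching erasure distortions, decoder $k$ must leave a fraction $z_k=\min\{1,a/k\}$ of the symbols unerased. For a single $k$, this is done at rate $c$ by sending the first $k$ bits of that fraction of the symbols.

Now suppose that one message $M$ of rate $R$ serves all decoders, with error probability at most $\delta\le1/2$. Let $\hat X_{k,i}$ be the output of decoder $k$ at time $i$. The chain rule and the independence of the bits give
\begin{align*}
nR\ge\sum_{k=1}^LI\bigl((X^{(k)})^n;M,Y_k^n\bigr)\ge\sum_{k=1}^L\sum_{i=1}^nI(X_i^{(k)};\hat X_{k,i}).
\end{align*}
The output determines $X_i^{(k)}$ unless it is erased or wrong. So $H(X_i^{(k)}|\hat X_{k,i})$ is at most $\Pr\{\hat X_{k,i}\text{ is erased}\}\ln2$ plus the binary entropy of $\delta$. Letting $\delta\to0$ yields $R\ge\sum_kz_k\ln2$, which is the stated bound. Finally,
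\begin{align*}
\sum_{k=a+1}^L\frac1k\ge\ln\frac{L+1}{a+1}\ge\ln\frac La-\frac1a ,
\end{align*}
which gives the comparison with $\Phi$.\hfill$\blacksquare$

\section{Conclusion}\label{sec:conc}
The exchange of rate for distortion in the JD network extends to any acyclic network with one decoder. With many decoders it has a price, which in the worst case is exactly the replacement of $c$ by $\Phi(c,h)$. Timesharing between lossless codes attains this value. In this approximate sense, lossless networks do describe general networks under joint logarithmic loss, as \cite{CW} suggested they might.

These are worst-case results, and we have not determined the rate distortion region of an individual network with several decoders. We also leave open the constant in Theorem \ref{thm:N}, and whether $\Phi_K$ suffices for $K$ decoders when relays mix messages.

\section*{Appendix}
This appendix proves Theorem \ref{thm:N}.

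\begin{claim}
$\gamma(N)\ge1/(8(1+3\ln2N))$.
\end{claim}
\begin{IEEEproof}
Put $\beta=2N$. Ignore decoders with $G_t=0$. Say that $t$ has class $\ell\in\mathbb Z$ if $\beta^\ell\le G_t<\beta^{\ell+1}$. We build one code for each nonempty class, using a reduced network.

Delete the links with $c_e<\beta^{\ell-1}$, and give the remaining finite links capacity $c_e^\ell=\min\{c_e,\beta^{\ell+1}\}$. Next, group the source into blocks of a large length $b$. Let node $v$ use only the first $b_v$ symbols of each block, denoted $X_v'$. Take $b_v=b$ if $H(X_v)\le\beta^{\ell+1}$. Otherwise choose $b_v\le b$ with
\begin{align*}
\beta^{\ell+1}\le(b_v/b)H(X_v)\le2\beta^{\ell+1}.
\end{align*}
Then
\begin{align*}
H(X'_W)/b\ge\min\{H(X_W),\beta^{\ell+1}\},\quad H(X'_V)/b\le\beta^{\ell+2}.
\end{align*}
The deleted links have total capacity at most $N\beta^{\ell-1}=\beta^\ell/2$. Per original symbol, every cut of a class-$\ell$ decoder $t$ therefore has value at least
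\begin{align*}
\min\{\beta^{\ell+1},\,G_t-\beta^\ell/2\}\ge G_t/2 .
\end{align*}

On each remaining finite link, the ratio of upstream entropy to capacity is at most $\beta^3$. Apply Theorem \ref{thm:main}(a) to the blocks $X'$. Recovering $X'_W$ means recovering $X_{T_i,i}$, where $T_i=\{v\in W:b_v\ge i\}$, and $\sum_{i\le b}H(X_{T_i})=H(X'_W)$. So every decoder of class $\ell$ gains $G_t/2$ in the original problem, at rates at most $(1+3\ln\beta)c_e^\ell$.

Run the codes of all classes in parallel. If $\beta^k\le c_e<\beta^{k+1}$, then link $e$ is used only by classes $\ell\le k+1$, and
\begin{align*}
\sum_{\ell\le k+1} c_e^\ell\le2c_e+\sum_{\ell\le k-1}\beta^{\ell+1}\le4c_e .
\end{align*}
Running the combined code on a fraction $1/(4(1+3\ln\beta))$ of the symbols meets the original capacities.
\end{IEEEproof}

\begin{claim}
$\gamma(N)\le48/(\log_2N-1)$ for $N\ge512$.
\end{claim}
\begin{IEEEproof}
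Let $s$ be the largest power of two with $2^{s+1}\le N$. Then $s\ge8$ and $s>(\log_2N-1)/2$. Put $K=s/8$. Choose $A_1,\dots,A_K\subseteq\{1,\dots,s\}$ with $|A_k|=s/2$ and $|A_k\cap A_l|=s/4$ for $k\ne l$. The supports of distinct nonzero linear functionals on a binary vector space with $s$ points have this property.

In (\ref{eq:hidden}), take $J=\{0,1\}^s$ and let $P$ be uniform on $\{0,1\}$, so that $h=\ln2$. Let $\Pr\{U=k\}=2^{-k}$ for $1\le k\le K$, and $\Pr\{U=0\}=2^{-K}$. Then $H(U)\le2h$. Let $\pi_k(j)$ be the restriction of $j$ to $A_k$, and let $\pi_0$ be constant. Give every encoder capacity $c=2^{-K}h$. There are $2^s$ sources and $2^s$ finite links.

The decoders of type $k$ are the subcubes of $J$ whose free coordinates are $A_k$. They partition $J$, and each has $2^{s/2}$ elements. Lemma \ref{lem:hidden} applies to them with $\mathcal U=\{k\}$, $\epsilon=2^{-k}$ and $r=2^{s/4}$. If the gains $(\gamma G_S)$ are achievable, averaging over the decoders of type $k$ gives
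\begin{align*}
\gamma c&\le2^{-k}\bar\varphi(2^{-k})+\frac{(2+2^{s/4})h}{2^{s/2}}\\
&\le2^{-k}\bar\varphi(2^{-k})+2c\,2^{-K},
\end{align*}
where $\bar\varphi$ is the average profile. By Lemma \ref{lem:area},
\begin{align*}
\sum_{k=1}^K2^{-k}\bar\varphi(2^{-k})\le2\int_0^1\bar\varphi(\epsilon)\,d\epsilon\le2c .
\end{align*}
Summing over $k$ gives $K\gamma\le2+2K2^{-K}\le3$. Hence $\gamma\le24/s\le48/(\log_2N-1)$.
\end{IEEEproof}

\end{document}
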